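# Parameter-Free Dynamic Regret for Every Finite-Action Partial Monitoring Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret against an oblivious adversary in partial monitoring games with $K$ actions and arbitrary outcomes. We show that knowing the number of switches of the comparator is never worth more than a polylogarithmic factor. For every game and horizon $T$, one algorithm matches the minimax regret of a learner that is told the number of switches $S$, for all $S\ge1$ simultaneously, up to factors polylogarithmic in $K$ and $T$. No observability condition or regret rate is assumed, and the learner need not see its own loss. We also characterize this minimax regret by a one-round trade-off between regret and information. The result fails if the comparator is oblivious but the losses are adaptive.

## 1 Introduction

Partial monitoring is the general model of online learning with incomplete feedback. A *game* consists of a set $\mathcal A$ of $K\ge2$ actions, an arbitrary set $\mathcal X$ of outcomes, a finite set $\mathcal Y$ of signals, a loss $\ell(a,x)\in[0,1]$, and a distribution $\Phi(a,x)$ on $\mathcal Y$. The learner knows the game and the horizon $T\ge2$. The adversary fixes outcomes $x_1,\dots,x_T$ in advance. In round $t$ the learner picks $a_t$, suffers $\ell(a_t,x_t)$, and sees only a signal $y_t\sim\Phi(a_t,x_t)$. Bandit problems are the case where the signal is the loss. In other games, such as label-efficient prediction and bilateral trade, the loss stays hidden.

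The *dynamic regret* against $u_1,\dots,u_T\in\mathcal A$ and the *number of switches* are
$$
R_T(u_1,\dots,u_T)=\sum_{t=1}^T\big(\ell(a_t,x_t)-\ell(u_t,x_t)\big),\qquad S_T=\sum_{t=2}^T\mathbb I\{u_t\ne u_{t-1}\}.
$$
A learner that is promised $S_T\le S$ can at best guarantee
$$
\mathfrak R(T,S)=\inf_{\text{algorithms}}\ \sup_{x_{1:T}}\ \sup_{u_{1:T}:\,S_T\le S}\mathbb E\big[R_T(u_1,\dots,u_T)\big].
$$

The basic question about parameter-free dynamic regret is whether this promise is needed. So far it has been answered one feedback model at a time. Rumi et al. (2026) removed the promise for unconstrained linear bandits, and Zhang (2026) removed it for multi-armed bandits. Both arguments use the fact that the learner sees its own loss, so that it knows how much it has gained and can spend that amount. We answer the question for all games of the above form.

### 1.1 Our Contributions

For every game we construct one algorithm such that, for all $1\le S<T$ and all comparators with $S_T\le S$,
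$$
\mathbb E\big[R_T(u_1,\dots,u_T)\big]=O\Big(L^{10}\ln(KT)\,\big(1+\mathfrak R(T,S)\big)\Big),\qquad L=O\big(\log(T\log K)\big).
$$
The hidden constant is absolute (Theorem 7). The benchmark is the minimax regret of the game being played, whatever its dependence on $T$, $S$ and the structure of the game.

The proof identifies $\mathfrak R(T,S)$, up to such factors, with a one-round quantity. It also turns any static regret bound $Bn^\alpha$ with $\alpha\ge1/2$ into a parameter-free bound $\tilde O(B(1+S_T)^{1-\alpha}T^\alpha)$ (Corollary 8). This gives the optimal rates for all finite partial monitoring games. For linear bandits on any compact set, the same algorithm gives $\tilde O(d\sqrt{(1+S_T)T})$.

The key step is a structural fact (Proposition 2): *if a game can be learned, then gains in it can be certified*. Every action can be replaced by one that is almost as good under every outcome, and over which any further improvement can be partly collected and verified from the signals. We use this fact in both the upper and the lower bound.

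### 1.2 Related Works

**Dynamic regret with bandit feedback.** Tracking a switching comparator goes back to Herbster and Warmuth (1998), and to Auer et al. (2002) for bandits with known $S$. Adaptation is possible in many piecewise-stationary stochastic problems (Auer et al., 2019; Wei and Luo, 2021), and impossible for bandits against a fully adaptive adversary (Marinov and Zimmert, 2021). Luo et al. (2022) treat linear bandits with known $S$. Rumi et al. (2026) and Jacobsen et al. (2026) give parameter-free bounds on $\mathbb R^d$, and the former leave constrained action sets open.

**Oblivious adversaries.** After progress by Qian and Wei (2026) on deterministic losses, Zhang (2026) obtained $\tilde O(\sqrt{(1+S_T)KT})$ for multi-armed bandits. This is the closest earlier work, and we take our architecture from it: a main learner, challengers on dyadic intervals, and a credit that triggers and pays for faster learning. We share rounds among the components by uniform sampling, as Rumi et al. (2026) do. Zhang's credit is an importance-weighted sum of observed losses, which a general game does not provide.

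**Information ratios.** Our complexity measure is a Hellinger form of the information ratio (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). Lemma 3 adapts exploration by optimization (Lattimore and György, 2021) in the high-probability form of Foster et al. (2022), with modification rules as in Blum and Mansour (2007). For hidden losses, Lattimore (2022) shows that an information ratio determines the exponent of the static regret of a fixed game. Foster et al. (2023) exhibit obstacles to tight characterizations for general model classes. Our lower bound first proves a quantile statement, in the spirit of Chen et al. (2024), and then uses certificates to pass to expectations.

**Notation.** We write $\lesssim$ for inequality up to an absolute constant. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,C_2$ are fixed. Put
$$
L=\lceil\log_2(2T^2\ln K)\rceil\ge3,\qquad D=L(L+1),\qquad \iota=\ln(KT).
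$$
An *environment* $\nu$ is a finitely supported distribution on $\mathcal X$. A *mixed action* is a distribution on $\mathcal A$, and a *kernel* maps actions to mixed actions. Losses, signal laws and kernels are extended linearly. The *gap* of $p$ in $\nu$ is $c_\nu(p)=\ell(p,\nu)-\min_b\ell(b,\nu)$.

Let $h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. The function $h$ is jointly convex, $\sqrt h$ is a metric, and total variation is at most $\sqrt{2h}$. We set $h_p(\nu,\nu')=\sum_ap(a)\,h(\Phi(a,\nu),\Phi(a,\nu'))$.

We use the minimax theorem (Fan, 1953) in the following form. Take a family of continuous functions on a compact metric space. If every finite convex combination of them has minimum at most $\lambda$, then some probability measure gives each of them mean at most $\lambda$.

## 2 Certifying Gains via Pairwise Tests

A game satisfies the *pair condition* with parameters $\lambda,\gamma>0$ if, for all environments $\nu,\nu'$, some action $a$ has
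$$
c_\nu(a)+c_{\nu'}(a)\le\lambda+\gamma\,h_a(\nu,\nu').\tag{1}
$$
Such an action is either good in both environments or helps to tell them apart. We assume (1) throughout this section. Section 4 derives it from a static regret bound.

A *test* $\tau$ is a finitely supported distribution over pairs $(a,f)$, with $a\in\mathcal A$ and $f:\mathcal Y\to[-2\gamma,2\gamma]$. To run it, we draw $(a,f)$, play $a$, and record the *credit* $f(y)$. Where a mixed action is expected, $\tau$ stands for the law of $a$. Define
$$
f^\pm(\tau,x)=\mathbb E_{(a,f)\sim\tau,\ y\sim\Phi(a,x)}\Big[f(y)\pm\frac{f(y)^2}{4\gamma}\Big].
$$
An inequality written without an outcome is asserted for every outcome, and hence for every environment.

**Lemma 1.** *For all mixed actions $\pi,\sigma$ there is a test $\tau$ with*
$$
\ell(\tau)+f^+(\tau)\le\ell(\pi)+\lambda,\qquad \ell(\tau)-f^-(\tau)\le\ell(\sigma)+\lambda.
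$$

*Proof.* A convex combination of these constraints puts weight $\rho$ on the first in some environment $\nu$, and weight $1-\rho$ on the second in some $\nu'$. Take $a$ from (1). Let $P=\rho\,\Phi(a,\nu)$, $Q=(1-\rho)\Phi(a,\nu')$ and $f=2\gamma(Q-P)/(P+Q)$, with $0/0=0$. The loss terms contribute at most $c_\nu(a)+c_{\nu'}(a)$. The credit terms contribute
$$
\sum_y\Big[(P-Q)f+\frac{(P+Q)f^2}{4\gamma}\Big]=-\gamma\sum_y\frac{(P-Q)^2}{P+Q}\le-\gamma\sum_y\big(\sqrt P-\sqrt Q\big)^2\le-\gamma\,h_a(\nu,\nu'),
$$
since $2\sqrt{\rho(1-\rho)}\le1$. The total is at most $\lambda$, so the minimax theorem applies. Replacing $f$ by its conditional mean given $a$ preserves the constraints and makes the support finite. ∎

The first inequality says that recorded credit is a real gain over $\pi$. We would also like credit to be recorded whenever $\sigma$ beats $\pi$. This cannot hold in general, because $\sigma$ may dominate $\pi$ by an amount that no signal reveals. The next result removes all such hidden gains by one modification of $\pi$ that does not depend on $\sigma$.

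**Proposition 2.** *Let $\lambda\ge1/T$. There are a kernel $H$ and tests $\tau_{\pi,\sigma}$, bilinear in the mixed actions $\pi,\sigma$, such that*
$$
\ell(H\pi)\le\ell(\pi)+5L\lambda,\tag{2}
$$
$$
\ell(\tau_{\pi,\sigma})+f^+(\tau_{\pi,\sigma})\le\ell(\pi)+5L\lambda,\tag{3}
$$
$$
\ell(H\pi)-\ell(\sigma)\le D\big(f^-(\tau_{\pi,\sigma})+2\lambda\big).\tag{4}
$$

*Proof.* **Merging two actions.** Given $\pi,\sigma$, put $\sigma_0=\sigma$. For $k=1,\dots,L$, let $\tau_k$ be the test of Lemma 1 for $(\pi,\sigma_{k-1})$, and let $\sigma_k$ be the law of its action. Define $\pi\vee\sigma=\sigma_L$, and let $\tau$ be the uniform mixture of the $\tau_k$.

Adding the two inequalities of Lemma 1 and using $f^-\le f^+$ gives
$$
\ell(\sigma_k)\le\tfrac12\big(\ell(\pi)+\ell(\sigma_{k-1})\big)+\lambda.
$$
The second inequality of Lemma 1 telescopes over $k$. As $2^{-L}\le\lambda$, we obtain
$$
\ell(\pi\vee\sigma)\le\ell(\pi)+3\lambda,\qquad
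\ell(\tau)+f^+(\tau)\le\ell(\pi)+\lambda,\qquad
\ell(\pi\vee\sigma)-\ell(\sigma)\le L\big(f^-(\tau)+\lambda\big).\tag{5}
$$

**Merging a list.** By linearity it suffices to prove the proposition for pure actions. Fix $a\in\mathcal A$, and let $\mathcal S$ be the convex set of tests with $\ell(\tau)+f^+(\tau)\le\ell(a)+4L\lambda$.

Given actions $b_1,\dots,b_m$ with $m=2^L$, label the leaves of a complete binary tree by $a\vee b_1,\dots,a\vee b_m$. Label each inner node by $(\text{left child})\vee(\text{right child})$. By (5), every label has loss at most $\ell(a)+3(L+1)\lambda\le\ell(a)+4L\lambda$, and the test attached to every merge lies in $\mathcal S$.

Follow the $L+1$ merges that lead from $b_s$ to the root label $\pi^\star$. Each raises the loss by at most $L(f^-(\tau)+\lambda)$ for some $\tau\in\mathcal S$. If the current label is the right argument of the merge, use the attached test. If it is the left argument, the increase is at most $3\lambda\le L\lambda$, so use the test that plays $a$ with $f=0$. The uniform mixture $\tau\in\mathcal S$ of these $L+1$ tests satisfies
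$$
\ell(\pi^\star)-\ell(b_s)\le D\big(f^-(\tau)+\lambda\big).
$$

**Merging all actions.** For $b\in\mathcal A$ and $\pi\in\mathbb R^K$ define
$$
\phi_b(\pi)=\inf_{\tau\in\mathcal S}\sup_x\max\Big\{\ell(\pi,x)-\ell(a,x)-4L\lambda,\ \ \ell(\pi,x)-\ell(b,x)-D\big(f^-(\tau,x)+\lambda\big)\Big\}.
$$
Each $\phi_b$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. We have shown that any $m$ of these functions are simultaneously nonpositive at some mixed action.

Run exponentiated subgradient descent on the simplex for $m$ steps. At step $s$, present the function $\phi_{b_s}$ that is largest at the iterate $\pi_s$. The regret is at most $\sqrt{2m\ln K}$. Comparing with the root for the list $b_1,\dots,b_m$, some iterate has
$$
\max_b\phi_b(\pi_s)\le\sqrt{2\ln K/m}\le1/T\le\lambda.
$$
Let $Ha$ be this iterate, and let $\tau_{a,b}\in\mathcal S$ witness $\phi_b(Ha)<2\lambda$. Then (2)–(4) hold. ∎

## 3 Partial Monitoring

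A game is *$(\lambda,\gamma)$-explorable* if, for every finite mixture of environments $\bar\nu=\sum_v\rho(v)\nu_v$, some action $a$ satisfies
$$
\sum_v\rho(v)\,c_{\nu_v}(a)\le\lambda+\gamma\sum_v\rho(v)\,h_a(\nu_v,\bar\nu).\tag{6}
$$
By linearity it is enough to find a mixed action with this property. Taking two equal weights and using convexity of $h$ shows that (6) implies the pair condition with parameters $(2\lambda,\gamma)$.

One can think of $\lambda$ as a price per round and of $\gamma$ as a price per switch. Accordingly, define
$$
\mathfrak C(T,S)=\inf\{T\lambda+S\gamma:\ \lambda,\gamma>0,\text{ the game is }(\lambda,\gamma)\text{-explorable}\}\le T.
$$

Our building block is a *tracker*. It has a menu of rules: the $K$ rules "play $b$", and at most two further rules, each specifying a kernel at the start of every round. Whether the tracker is *awake* is also determined at the start of the round. When awake, it proposes a mixed action $p_t$. The proposal is executed with conditional probability $1/N$, and only then does the tracker see the signal. We write $\ell_t=\ell(\cdot,x_t)$.

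**Lemma 3.** *In a $(\lambda,\gamma)$-explorable game there is a tracker with the following guarantee. With probability at least $1-T^{-6}$, for every $t$, every $m$, and every sequence of rules $v_1,\dots,v_T$ with $m$ switches,*
$$
\sum_{s\le t,\ \mathrm{awake}}\big(\ell_s(p_s)-\ell_s(v_sp_s)-\lambda\big)\le C_0N(m+1)\gamma\iota.
$$

*Proof.* The tracker keeps a positive probability vector $q$ on sequences of rules. We claim that in round $s$ there is a distribution over an action $a$ and probability vectors $q'_y\ge q/2$, one for each signal, such that for all $v$ and $x$,
$$
\mathbb E\big[\ell(a,x)-\ell(v_sa,x)\big]\le\lambda+8\gamma\,\mathbb E\big[1-q(v)/q'_y(v)\big],\qquad y\sim\Phi(a,x).\tag{7}
$$

A convex combination of these constraints is given by weights $\rho(v)$ and environments $\nu_v$. Take $a$ from (6), and let $\rho_y$ be the posterior of $v$ given the signal. By (6) and Bayes' rule, the left side averages to at most $\lambda+\gamma\,\mathbb E_yh(\rho_y,\rho)$. The triangle inequality and convexity give
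$$
\mathbb E_yh(\rho_y,\rho)\le2\,\mathbb E_yh(\rho_y,q)+2h(\rho,q)\le4\,\mathbb E_yh(\rho_y,q).
$$
Let $q^\star_y\propto\sqrt{q\rho_y}$ and $q'_y=(q+q^\star_y)/2$. By convexity of $z\mapsto1/z$,
$$
\sum_v\rho_y(v)\frac{q(v)}{q'_y(v)}\le\frac{1+(1-h(\rho_y,q))^2}{2}\le1-\frac{h(\rho_y,q)}2.
$$
So the averaged constraint holds, and the minimax theorem gives (7). As in Lemma 1, the support can be taken finite.

When executed, the tracker plays $a$ and replaces $q$ by $q'_y$. Write $q_s$ for its weights at the start of round $s$. Fix $v$, and let $z_s$ be the summand in the lemma, or $0$ if the tracker is asleep. By (7), the conditional mean of $q_s(v)/q_{s+1}(v)$ is at most $1-z_s/(8N\gamma)$. Hence
$$
\frac{q_1(v)}{q_{t+1}(v)}\exp\Big(\sum_{s\le t}\frac{z_s}{8N\gamma}\Big)
$$
is a nonnegative supermartingale. Apply Ville's inequality at level $T^6/q_1(v)$ and take a union bound over $v$. With probability at least $1-T^{-6}$, for all $t$ and $v$,
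$$
\sum_{s\le t}z_s\le8N\gamma\ln\big(T^6/q_1(v)^2\big).
$$
Finally, let $q_1$ be the fixed-share prior, which starts uniformly and redraws the rule uniformly with probability $1/T$ in each round. Then $q_1(v)\ge e^{-1}(T(K+2))^{-m-1}$. ∎

We now discretize the trade-off. Let $J=\lceil\log_2T\rceil$ and $\lambda_j=2^j/T$ for $0\le j\le J$. Let $\gamma_j$ be the least $\gamma\ge1/(T\iota)$ for which the game is $(\lambda_j,\gamma)$-explorable, or $\infty$ if there is none. The sequence $\gamma_j$ is nonincreasing, and $\gamma_J=1/(T\iota)$.

For $0\le S<T$, let $j(S)$ be the least $j$ with $(S+1)\gamma_j\iota\le2^j$. If the game is $(\lambda,\gamma)$-explorable, then every $j\le J$ with $2^j\ge T\lambda+(S+1)\iota\gamma$ has this property. Therefore
$$
2^{j(S)}\le2+2\,\mathfrak C\big(T,(S+1)\iota\big).\tag{8}
$$
A *block* of length $2^k$ is an interval of the form $\{l2^k+1,\dots,(l+1)2^k\}$.

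> **Algorithm 1.** For $i=j(0),j(0)+1,\dots$, run the following epoch.
>
> 1. Take $H$ and the tests from Proposition 2 with parameters $(2\lambda_i,\gamma_i)$. Set the credit $Z$ to $0$.
> 2. Start the *leader*, a tracker with parameters $(\lambda_i,\gamma_i)$ that is always awake. Its extra rules are $H$ and the identity. Denote its proposal by $p_t$.
> 3. For each $i\le j\le J$ and $0\le k\le J+i-j$, start a *challenger*, a tracker with parameters $(\lambda_j,\gamma_j)$ and the extra rule "play $Hp_t$". It marks each block of length $2^k$ independently with probability $2^{i-j}$, and is awake on marked blocks. Let $\sigma_t^{j,k}$ be its proposal when awake and $Hp_t$ otherwise. Let $\bar\sigma_t$ be the average over all $M\le(J+1)^2\le L^2$ challengers.
> 4. In each round, do one of the following, each with probability $1/3$:
>    - execute the leader;
>    - play $\sigma^{j,k}_t$ for a uniformly chosen challenger, executing it if it is awake;
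>    - run the test $\tau_t=\tau_{p_t,\bar\sigma_t}$ and add its credit to $Z$.
> 5. End the epoch as soon as $i<J$ and $Z\ge2C_1L^22^i$.

The absolute constant $C_1$ is fixed in the proof. The leader competes with $H$ so that its total excess loss over $Hp_t$ is small. This matters because the tests only detect improvements over $Hp_t$.

**Theorem 4.** *For every game, outcome sequence and comparator sequence, Algorithm 1 guarantees*
$$
\mathbb E\big[R_T(u_1,\dots,u_T)\big]\lesssim L^7\Big(1+\mathfrak C\big(T,(S_T+1)\iota\big)\Big).
$$

*Proof.* Let $S=S_T$ and $j^\star=j(S)$. The action in round $t$ has conditional law $P_t=(p_t+\bar\sigma_t+\tau_t)/3$. By (8), it suffices to show that, with probability at least $1-1/T$,
$$
\sum_{t=1}^T\big(\ell_t(P_t)-\ell_t(u_t)\big)\lesssim L^72^{j^\star}.
$$
We call the part of this sum that falls in an epoch the regret of that epoch.

Condition on the history before epoch $i$, which starts in round $t_0$, and let the epoch continue to round $T$ with step 5 disabled. Sums below run over $t_0\le s\le t$. Each bound holds for all $t$ at once, and so applies at the true end of the epoch. We use at most $3+2M+T\le4T^2$ events per epoch, each failing with probability at most $T^{-6}$. There are at most $T$ epochs, so the total failure probability is at most $1/T$. Note that $\gamma_j\iota\le2^i$ for all $j\ge i$.

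**The leader.** Lemma 3 gives
$$
\sum_s\big(\ell_s(p_s)-\ell_s(u_s)\big)\lesssim2^i+(S+1)\gamma_i\iota,\qquad\sum_s\big(\ell_s(p_s)-\ell_s(Hp_s)\big)\lesssim2^i.\tag{9}
$$
Call a block $I\subseteq[t_0,T]$ *flat* if $u$ is constant on it, and put $r(I)=\sum_{s\in I}(\ell_s(Hp_s)-\ell_s(u_s))$. Apply Lemma 3 to the sequence that plays $u$ on $I$ and is the identity elsewhere. Together with (2), this gives
$$
r(I)\le CL2^i\quad\text{for every flat block }I.\tag{10}
$$

**The challengers.** For challenger $(j,k)$, the number of awake rounds times $\lambda_j$ is a sum of independent terms in $[0,2^{i+1}]$, with total mean at most $2^i$. By Chernoff's bound it is at most $CL2^i$. Define
$$
G_t^{j,k}=\sum_s\big(\ell_s(Hp_s)-\ell_s(\sigma_s^{j,k})\big),\qquad\beta_j=6C_0M\gamma_j\iota.
$$
Let $\mathcal I$ be any family of flat blocks in $[t_0,t]$ marked by this challenger. The sequence that plays $u$ on these blocks and $Hp_s$ elsewhere has at most $2|\mathcal I|$ switches. Lemma 3 with $N=3M$ gives
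$$
G_t^{j,k}\ge\sum_{I\in\mathcal I}\big(r(I)-\beta_j\big)-CL^22^i.\tag{11}
$$
Taking $\mathcal I$ empty shows that the average $G_t$ of all the $G_t^{j,k}$ is at least $-CL^22^i$.

**The credit.** Let $Z_t$ be the credit after round $t$. Apply $e^z\le1+z+z^2$, valid for $|z|\le1/2$, to $z=\pm f(y)/(4\gamma_i)$. Ville's inequality yields
$$
\tfrac13\sum_sf^-(\tau_s,x_s)-C2^i\le Z_t\le\tfrac13\sum_sf^+(\tau_s,x_s)+C2^i.
$$
The left inequality and (4) give
$$
Z_t\ge\frac{G_t}{3D}-C2^i,\qquad\text{and hence}\qquad Z_t\ge-C2^i.\tag{12}
$$
The right inequality and (3) give $\frac13\sum_s(\ell_s(\tau_s)-\ell_s(p_s))\le CL2^i-Z_t$. By (2), we also have $\sum_s(\ell_s(\bar\sigma_s)-\ell_s(p_s))\le CL2^i-G_t$. Therefore
$$
\sum_s\big(\ell_s(P_s)-\ell_s(p_s)\big)\le CL^22^i-Z_t.\tag{13}
$$

**Epochs with $i\ge j^\star$.** Here $(S+1)\gamma_i\iota\le2^i$. By (9), (12) and (13), the regret of the epoch is at most $C_1L^22^i-\max\{Z_t,0\}$ for an absolute constant $C_1$. None of these bounds involves the stopping threshold, so we may use this $C_1$ in step 5. An epoch ended by step 5 then has regret at most $-C_1L^22^i$. If the last epoch is $i'\ge j^\star$, these epochs contribute at most
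$$
C_1L^2\Big(2^{i'}-\sum_{i=j^\star}^{i'-1}2^i\Big)=C_1L^22^{j^\star}.
$$

**Epochs with $i<j^\star$.** Write $j=j^\star$. For each $t$, cut $[t_0,t]$ at the switches of $u$, and split each piece into at most $2L$ blocks. Then subdivide the blocks longer than $2^{J+i-j}$ into blocks of that length. This gives a partition $\mathcal D_t$ into at most $2L(S+1)+2^{j-i}$ flat blocks. Since $(S+1)\gamma_j\iota\le2^j$ and $\gamma_j\iota\le2^i$,
$$
|\mathcal D_t|\,\beta_j\lesssim L^32^j.
$$
For $I\in\mathcal D_t$, let $\xi_I$ indicate that challenger $(j,\log_2|I|)$ marked $I$. Let $g(I)$ be $\max\{r(I)-\beta_j,0\}$, truncated at the bound in (10). When (10) holds, the truncation has no effect.

The outcomes are fixed, and the leader only uses rounds in which it is executed. Its proposals, and hence the numbers $g(I)$, are therefore independent of the marks. Conditionally on these proposals, Chernoff's bound gives
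$$
\sum_{I\in\mathcal D_t}\xi_Ig(I)\ge2^{i-j-1}\sum_{I\in\mathcal D_t}g(I)-CL^22^i.\tag{14}
$$

At the true end $t$ of the epoch, $Z_t\le2C_1L^22^i+2\gamma_i$. So (12) gives $G_t\lesssim L^42^i$. On the other hand, averaging (11) over the challengers gives
$$
G_t\ge\frac1M\sum_{I\in\mathcal D_t}\xi_Ig(I)-CL^22^i.
$$
Thus $\sum_I\xi_Ig(I)\lesssim L^62^i$, and (14) gives $\sum_Ig(I)\lesssim L^62^j$. It follows that
$$
\sum_s\big(\ell_s(Hp_s)-\ell_s(u_s)\big)\le\sum_{I\in\mathcal D_t}g(I)+|\mathcal D_t|\,\beta_j\lesssim L^62^j.
$$
Adding (13) and the second bound in (9), and using (12), shows that the regret of the epoch is $O(L^62^{j^\star})$. There are at most $L$ such epochs. ∎

## 4 Optimality in Every Game

It remains to show that no algorithm does much better than $\mathfrak C(T,S)$, even if it knows $S$. We consider outcomes drawn independently from environments $\nu_1,\dots,\nu_n$, and call $\mathbb E\sum_tc_{\nu_t}(a_t)$ the *total gap* of a policy. We begin with a standard change of measure.

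**Lemma 5.** *Let $P$ be the law of a policy's history under the constant environment $\bar\nu$. Let $Q$ be its law when $\bar\nu$ is replaced by $\nu$ from round $t_0$ on. Put $W_t=\sum_{t_0\le s<t}h_{a_s}(\nu,\bar\nu)$. Let $t$ be a bounded stopping time and $E$ an event, both determined by $(a_1,y_1,\dots,y_{t-1},a_t)$. If $W_t\le1/32$ on $E$, then $|P(E)-Q(E)|\le1/4$.*

*Proof.* Let $Q'$ use $\nu$ in a round $s\ge t_0$ if $W_{s+1}\le1/32$, and $\bar\nu$ otherwise. Then $Q'(E)=Q(E)$. Along every history, the one-step affinities $1-h$ between $P$ and $Q'$ have product at least $1-1/32$. Backward induction gives $h(P,Q')\le1/32$, so their total variation distance is at most $1/4$. ∎

**Proposition 6.** *There is an absolute constant $C_2\ge1$ with the following property. Suppose that a policy has total gap at most $r$ over $n$ rounds in every constant environment, and that $\lambda=r/n\ge1/T$. Then for every $\bar\nu$ there are mixed actions $\pi,p$ with $c_{\bar\nu}(\pi),c_{\bar\nu}(p)\le C_2L\lambda$, such that whenever $c_\nu(\pi)\ge C_2L^3\lambda$:*

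*(i) $h_p(\nu,\bar\nu)\ge1/(C_2n)$;*

*(ii) $h_p(\nu,\bar\nu)\ge c_\nu(\pi)/(C_2L^2r)$, provided the bound $r$ also holds when the environment changes once.*

*Proof.* **The pair condition.** We first show that (1) holds with parameters $(8\lambda,256r)$. Suppose it fails for some pair $\bar\nu,\nu$. Use Lemma 5 with $t_0=1$, and let $t$ be the first round with $W_{t+1}>1/32$, or $n$ if there is none. On every history,
$$
\sum_{s\le t}c_{\bar\nu}(a_s)+\sum_{s\le t}c_\nu(a_s)>8r.
$$
By Markov's inequality, the first sum is at most $4r$ with $P$-probability at least $3/4$. By Lemma 5, this event has $Q$-probability at least $1/2$. The second sum then has mean at least $2r$ under $Q$, a contradiction.

**The two mixed actions.** Apply Proposition 2 with these parameters. Fix $\bar\nu$, an action $a_0$ optimal for it, and write $\tau_b=\tau_{a_0,b}$. Let $\bar p$ be the law of the policy's action in a uniformly random round under $\bar\nu$, so that $c_{\bar\nu}(\bar p)\le\lambda$. Put
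$$
\pi=Ha_0,\qquad p=\tfrac12\bar p+\tfrac12\tau_{a_0,\bar p}.
$$
For distributions $P,Q$ on $\mathcal Y$ and any $f$, completing the square gives
$$
\sum_y\Big[(P-Q)f-\frac{(P+Q)f^2}{4\gamma}\Big]\le\gamma\sum_y\frac{(P-Q)^2}{P+Q}\le4\gamma\,h(P,Q).
$$
Thus $f^-(\tau_b,\nu)-f^+(\tau_b,\bar\nu)\le1024\,r\,h_{\tau_b}(\nu,\bar\nu)$. Combining this with (3) at $\bar\nu$ and (4) at $\nu$ yields, for all $b$ and $\nu$,
$$
c_{\bar\nu}(\tau_b)+\frac{c_\nu(\pi)-c_\nu(b)}D\le CL\lambda+1024\,r\,h_{\tau_b}(\nu,\bar\nu).\tag{15}
$$
Taking $\nu=\bar\nu$ and averaging over $b\sim\bar p$ shows that $c_{\bar\nu}(p)\lesssim L\lambda$. The bound on $c_{\bar\nu}(\pi)$ is (2).

**Detection.** Let $\Delta=c_\nu(\pi)\ge C_2L^3\lambda$, with $C_2$ large. Call $b$ *good* if $c_\nu(b)\le\Delta/2$, and *bad* otherwise. By (15), every good $b$ has $h_{\tau_b}(\nu,\bar\nu)\gtrsim\Delta/(L^2r)\ge1/n$. If $\bar p$ gives the good actions mass at least $1/2$, both claims follow.

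Otherwise, set $m=n$ for (i) and $m=\lceil32r/\Delta\rceil$ for (ii). In both cases $32r/\Delta\le m\le n$. Cut the $n$ rounds into $\lceil n/m\rceil\le2n/m$ consecutive windows of length at most $m$. For a window $I$, let $Q_I$ be the law under which the environment changes to $\nu$ at the start of $I$. The bound on the total gap gives
$$
\sum_{t\in I}Q_I(a_t\text{ is bad})\le2r/\Delta\le m/16.
$$
For $t\in I$, Lemma 5 and Markov's inequality give
$$
P(a_t\text{ is bad})\le Q_I(a_t\text{ is bad})+\tfrac14+32\,\mathbb E_PW_t,
$$
where $W_t$ is counted from the start of $I$. Averaging over all $n$ rounds,
$$
\tfrac12\le\tfrac18+\tfrac14+32(m-1)\,h_{\bar p}(\nu,\bar\nu).
$$
Hence $(m-1)\,h_p(\nu,\bar\nu)\ge1/512$, which gives the claim in each case. ∎

To pass from Proposition 6 to explorability, note that for any mixture $\bar\nu=\sum_v\rho(v)\nu_v$,
$$
\sum_v\rho(v)\,c_{\nu_v}(p)=\sum_v\rho(v)\,c_{\nu_v}(\pi)+c_{\bar\nu}(p)-c_{\bar\nu}(\pi).\tag{16}
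$$

**Theorem 7.** *For every game and all $1\le S<T$,*
$$
\mathfrak C(T,S)\lesssim L^3\big(1+\mathfrak R(T,S)\big),\qquad\mathfrak R(T,S)\lesssim L^7\iota\,\big(1+\mathfrak C(T,S)\big).
$$
*Moreover, for all such $S$ simultaneously, all outcome sequences and all comparators with $S_T\le S$, Algorithm 1 guarantees*
$$
\mathbb E\big[R_T(u_1,\dots,u_T)\big]\lesssim L^{10}\ln(KT)\,\big(1+\mathfrak R(T,S)\big).
$$

*Proof.* Let $m=\lceil S/2\rceil$ and $n=\lfloor T/m\rfloor$. Let $r_0$ be the minimax total gap over $n$ rounds when the environment changes at most once.

We claim that $\mathfrak R(T,S)\ge mr_0$. Given an algorithm, build $m$ consecutive stretches of length $n$ in order. Once the earlier stretches are fixed, the algorithm induces a randomized policy on the next one. So that stretch can be chosen, with at most one change, to have total gap at least $r_0-\varepsilon$, for any $\varepsilon>0$. Keep the last environment in the remaining rounds. The comparator that follows the optimal actions of these environments has at most $2m-1\le S$ switches. Fixing a worst realization of the outcomes proves the claim.

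Put $r=r_0+n/T$, so that some policy has total gap at most $r$ under one change. Proposition 6(ii) gives, for all $\nu$,
$$
c_\nu(\pi)\le C_2L^3r/n+C_2L^2r\,h_p(\nu,\bar\nu).
$$
By (16), the game is $(2C_2L^3r/n,\ C_2L^2r)$-explorable. Since $T/n\le2m$, $S\le2m$ and $mn\le T$,
$$
\mathfrak C(T,S)\lesssim L^3mr\le L^3\big(\mathfrak R(T,S)+1\big).
$$
The other two statements follow from Theorem 4 and $\mathfrak C(T,(S+1)\iota)\le2\iota\,\mathfrak C(T,S)$. ∎

The lower bound uses only piecewise-stationary stochastic outcomes. So an adversarial problem with unknown $S$ is, up to these factors, no harder than the stochastic problem with a known number of changes.

### 4.1 Explicit Rates

For rates of order $\sqrt n$ and above, a static regret bound already controls the guarantee.

**Corollary 8.** *Suppose that $\mathfrak R(n,0)\le Bn^\alpha$ for all $1\le n\le T$, where $B\ge1$ and $\alpha\in[1/2,1]$. Then Algorithm 1 guarantees*
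$$
\mathbb E\big[R_T(u_1,\dots,u_T)\big]\lesssim L^{12}B\,\big((S_T+1)\iota\big)^{1-\alpha}\,T^\alpha.
$$

*Proof.* By Theorem 4, it suffices to show $\mathfrak C(T,S)\lesssim L^5BS^{1-\alpha}T^\alpha$ for real $S\ge1$. This is trivial for $S>T$. Otherwise choose $k$ with $T/(2S)<2^k\le T/S$.

Fix $\bar\nu$. For $0\le l\le k$, let $\pi_l,p_l$ come from Proposition 6 with horizon $2^l$ and $\lambda_l=2B\,2^{l(\alpha-1)}$. Let $p$ give weight $\lambda_k/(L\lambda_l)$ to each $p_l$, and the remaining weight to an action optimal for $\bar\nu$. Then $c_{\bar\nu}(p)\le C_2L\lambda_k$.

Fix $\nu$ and put $\Delta_l=c_\nu(\pi_l)$. Suppose that $\Delta_k\ge6C_2L^4\lambda_k$, and put $w_l=6C_2L^4\lambda_l/\Delta_k$. Let $l_0$ be the first index with $w_{l_0}\le1$. Since $w_0>1$ and $\lambda_{l-1}\le2\lambda_l$, we have $w_{l_0}>1/2$. We claim that some $l$ satisfies
$$
h_{p_l}(\nu,\bar\nu)\ge\frac1{2C_2w_l2^l}.
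$$

If $\Delta_{l_0}\ge\Delta_k/2$, this follows from Proposition 6(i) with $l=l_0$. Otherwise some $l>l_0$ has $\Delta_l-\Delta_{l-1}\ge\Delta_k/(2L)$. The environment $\nu'=(1-w_l)\bar\nu+w_l\nu$ then satisfies
$$
c_{\nu'}(\pi_l)\ge\ell(\pi_l,\nu')-\ell(\pi_{l-1},\nu')\ge\frac{w_l\Delta_k}{2L}-2C_2L\lambda_l\ge C_2L^3\lambda_l.
$$
The claim follows from Proposition 6(i) applied to $\nu'$, because $h_{p_l}(\nu',\bar\nu)\le w_l\,h_{p_l}(\nu,\bar\nu)$ by convexity.

Since $\alpha\ge1/2$, the sequence $\lambda_l^22^l$ is nondecreasing. Hence
$$
h_p(\nu,\bar\nu)\gtrsim\frac{\lambda_k\Delta_k}{L^5\lambda_l^22^l}\ge\frac{\Delta_k}{L^52^k\lambda_k}.
$$
Thus every $\nu$ satisfies $c_\nu(\pi_k)\lesssim L^4\lambda_k+L^52^k\lambda_k\,h_p(\nu,\bar\nu)$. By (16), the game is $(CL^4\lambda_k,\ CL^52^k\lambda_k)$-explorable. So $\mathfrak C(T,S)\lesssim L^5T\lambda_k\lesssim L^5BS^{1-\alpha}T^\alpha$. ∎

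**Finite games.** With finitely many outcomes and deterministic signals, the static minimax regret is $0$, $\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). In the two nontrivial cases, Algorithm 1 attains $\tilde O(\sqrt{(1+S_T)T})$ and $\tilde O((1+S_T)^{1/3}T^{2/3})$, with game-dependent constants. Concatenating hard static instances shows that both rates are optimal.

**Constrained linear bandits.** Let $\mathcal W\subset\mathbb R^d$ be compact, with linear losses bounded by $1$ in absolute value on $\mathcal W$. A net of at most $(3T)^d$ actions approximates all losses within $1/T$. Rescale the losses to $[0,1]$, and use as the signal a Bernoulli variable whose mean is the observed loss.

We follow the argument of Russo and Van Roy (2016). Given a mixture, let $b_v$ be optimal for $\nu_v$, and let $p$ be the law of $b_v$ when $v\sim\rho$. The matrix
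$$
A_{vw}=\sqrt{\rho(v)\rho(w)}\,\big(\ell(b_w,\bar\nu)-\ell(b_w,\nu_v)\big)
$$
has rank at most $d$. Therefore
$$
\sum_v\rho(v)\,c_{\nu_v}(p)=\operatorname{tr}A\le\sqrt d\,\|A\|_F\le\Big(2d\sum_v\rho(v)\,h_p(\nu_v,\bar\nu)\Big)^{1/2}.
$$
So the game is $(\lambda,d/(2\lambda))$-explorable for every $\lambda>0$. Here $L=O(\log(dT))$ and $\iota=O(d\log T)$, so Theorem 4 gives regret $\tilde O(d\sqrt{(1+S_T)T})$.

### 4.2 On the Role of Obliviousness

Rumi et al. (2026) allow adaptive losses as long as the comparator is fixed in advance. They note that the lower bound of Marinov and Zimmert (2021) uses an adaptive comparator. One might therefore hope that Theorem 7 extends to their model. It fails there already for two arms.

**Proposition 9.** *There is an absolute constant $c>0$ with the following property. Let $S$ divide $T$, and let $S\le R\le c\sqrt{ST}$. Suppose that an algorithm for two-armed bandits has expected regret at most $R$ against each fixed arm, under all adaptive losses. Then for some adaptive losses and some fixed comparator with $S_T<S$, its expected regret is at least $cST/R$.*

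*Proof.* Put $\epsilon=S/(7200R)$ and $\theta=16R/(\epsilon T)$. For small $c$ we have $\theta\le1/4$. Split time into $S$ equal periods, each of which is *special* independently with probability $1/16$. Call a round *loud* if the algorithm's probability of playing arm 1, given its past actions and observations, exceeds $\theta$.

Arm 0 always has loss $1/2$. Arm 1 has a Bernoulli loss. Its mean is $1/2-\epsilon$ in rounds of special periods that are not loud, and $1/2+\epsilon$ in all other rounds.

Let $\varphi_1$ and $\varphi_0$ be the expected fractions of loud rounds in a uniformly chosen period, given that it is special and that it is not. The regret bound against arm 0 gives
$$
R\ge\epsilon\theta T\Big(\frac{15}{16}\varphi_0-\frac1{16}\Big),
$$
so $\varphi_0\le2/15$. The laws of the history under the two types of a given period have Kullback–Leibler divergence at most $(T/S)\,\theta\cdot9\epsilon^2=1/50$. Pinsker's inequality gives $\varphi_1\le\varphi_0+1/10<1/4$.

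Consider the comparator that plays arm 1 exactly in special periods. Its expected gain over arm 0 is $\epsilon T(1-2\varphi_1)/16\ge\epsilon T/32$. The algorithm's expected gain over arm 0 is at most $\epsilon\theta T/16\le\epsilon T/64$. So some fixed choice of the special periods gives regret at least $\epsilon T/64$. ∎

For example, static regret $\tilde O(\sqrt T)$ forces regret $\tilde\Omega(T)$ at $S=\sqrt T$. A learner that knows $S$ achieves $\tilde O(T^{3/4})$ there (Auer et al., 2002).

## 5 Discussion

Against an oblivious adversary, no game with finitely many actions and signals charges more than a polylogarithmic factor for ignorance of the number of switches. The learner does not need to observe its own loss, because the ability to learn already implies the ability to certify gains.

The result is information-theoretic. Algorithm 1 solves minimax problems over the whole game, and we make no claim about its running time. We have not optimized the powers of $L$, and for multi-armed bandits the bound of Zhang (2026) has smaller logarithmic factors.

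Two questions remain open. The first is whether the factor $\ln K$ in Theorem 7 can be removed. This matters for continuous action sets, where $\ln K$ grows with the dimension. The second concerns adaptive losses. There, adaptation is free for unconstrained linear bandits and costly for two-armed bandits, and we do not know a general criterion that separates the two cases.
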